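# Safe Learning Control Without Margins: An Exact Criterion for Bounded, Symmetric, Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Learning-based controllers usually stay safe by planning against every model in a confidence set, so they can only use trajectories that leave a margin for estimation error. We ask when this margin is unnecessary. We study episodic control of nonlinear systems with a linearly parameterized unknown term and bounded iid noise of known law. The learner must never violate a constraint, with probability $1-\delta$, and must have sublinear regret against the best safe policy for the true system.

For symmetric log-concave noise, we prove that this is possible in every task with a known safe and exciting policy if and only if one series, determined by the noise density, converges. Finite Fisher information is sufficient, and under a regularity condition it is also necessary. Uniform, truncated Gaussian and triangular noise fail the test, while a sum of three uniform variables passes.

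Excitation is not needed if the density has bounded variation and a shift by $e$ moves mass $O(\|e\|^\alpha)$, $\alpha>2$, out of its support. In any feasible task, an optimistic controller then has, with high probability, finitely many violations and $\tilde O(\sqrt K)$ regret over $K$ episodes. For $d$ features, prior radius $R\le1$, and fixed $\delta$ and episode length, its probability of ever violating a constraint is at most $\delta+O(d^2R^{\alpha-2})$. We prove a lower bound of the same order. All results are statistical and do not bound the cost of planning.

## I. Introduction

A controller that learns during operation has to respect state and input constraints while its model is still wrong. The standard remedy is to maintain a confidence set for the dynamics and enforce the constraints for every model in it [1]–[3]. The adaptive robust model predictive control (MPC) scheme of Sinha, Harrison, Richards and Pavone [1] makes the reasoning explicit. It calls a system safe if, with probability $1-\delta$, no constraint is violated at any time or in any episode. It then spends all of $\delta$ on the confidence set and enlarges the disturbance tube by the estimation error.

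This reduction has a price. A policy that is safe for the true system is unavailable until the confidence set is smaller than that policy's margin. If the margin is zero, or if only that policy would produce the required data, it may never become available. The definition of safety does not demand this caution. It is therefore natural to ask whether a safe learner can perform as well as a safe controller that knows the dynamics.

In this work, we show that the answer is decided by the edge of the noise distribution. Suppose that we plan for a single model whose prediction is wrong by $e$. The plan remains safe as long as the noise plus $e$ is still a possible value of the noise. Each step thus carries some risk, namely the mass that the shift $e$ pushes out of the support. It also yields some information about $e$. Safe learning is possible when information accumulates fast enough to make the risks summable.

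This casts a different light on the comparison of estimators in [1, §V-C]. Under uniform noise, set-membership estimation converges quickly because observations near the edge of the support are very informative. These are also the observations that cause violations. Under noise with a thin edge, learning is slower, but the information comes from harmless observations.

### A. Related Work

We review safe learning, optimism under constraints, and the estimation theory that we use.

*1) Safe Learning:* The methods in [1]–[3] guarantee safety but give no regret bound against the optimal safe policy. For constrained linear systems, regret bounds are known against linear policies [4], against nonlinear policies in one dimension [5], and under chance constraints imposed at each step [6]. For nonlinear systems, Wendl et al. [7] bound the regret under a constraint on expected cumulative cost, assuming Lipschitz dynamics, a safe prior policy and strict feasibility. Bounds for Markov decision processes with hard constraints likewise depend on a Slater margin [8]. Saligrama [9] shows that an oracle gap persists when safe actions reveal only a bounded amount of information. Our obstruction is different, since it occurs even though every episode contains a safe and informative experiment.

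*2) Optimism Under Constraints:* Optimistic planning gives $\tilde O(\sqrt K)$ regret for unconstrained systems of our form with Gaussian noise [10]. Optimism about the constraints is studied in [11], [12], where the bounds on cumulative violation grow with the horizon. We use the same planning principle and identify when its total risk is finite and small.

*3) Estimation:* The role of the Hellinger distance in estimating a location is classical [13], and fast rates for set-membership identification appear in [14]. Shepp [15] related finite Fisher information to the undetectability of square-summable shifts. Errors of order $k^{-1/2}$ just fail to be square summable, and we treat this borderline with Hardy's inequality. We borrow the square-root likelihood from [16]. Our second estimator builds on weighted least squares [17], [18] and on trace potentials [19]. Horizon-free error counts were obtained by a different, multilevel construction in [20].

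### B. Contributions

Our main result is a necessary and sufficient condition on bounded, symmetric, log-concave noise under which every task with a known safe and exciting policy can be learned safely (Theorem 1). The benchmark is the best of all safe causal policies. We require no margin, and no convexity or continuity of the dynamics, constraints or cost. For densities that satisfy a gradient bound, the condition is equivalent to finite Fisher information (Theorem 2). To the best of our knowledge, no such characterization was known.

Under a polynomial bound on the edge, we remove the excitation assumption and obtain $\tilde O(\sqrt K)$ regret with a risk bound that is independent of $K$ (Theorem 4). Without a known safe policy, this risk is small when the prior radius is small, and its order is optimal (Theorem 5). With a known safe policy, the risk can be made arbitrarily small for any prior radius, and the benchmark consists of the policies linked to the known one.

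These rates rely on a least-squares law whose confidence ellipsoids are nested without excitation (Theorem 3). Such an estimator was requested in [1, §V-B].

### C. Organization

We pose the problem in §II and collect tools in §III. We prove the exact criterion in §IV and treat learning without excitation in §V. We give two examples in §VI and conclude in §VII.

## II. Problem Formulation

We consider systems of the form

$$
x(t+1)=F(x(t),u(t))+E\,y(t),\qquad y(t)=W\phi(t)+v(t), \tag{1}
$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathcal U$, and $\phi(t)=\phi(x(t),u(t))\in\mathbb R^d$. The maps $F$ and $\phi$ are known. The known matrix $E\in\mathbb R^{n\times q}$ has full column rank, so $y(t)$ can be recovered from the states. The model of [1] corresponds to $E=I$, with $F$ equal to $Ax+Bu$ plus the prior estimate of the nonlinearity. All sets and maps are Borel.

**Assumption 1 (structure).** The features satisfy $\|\phi\|\le1$, and the unknown matrix lies in $\mathcal W=\{W\in\mathbb R^{q\times d}:\|W\|_F\le R\}$.

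**Assumption 2 (noise).** The $v(t)$ are iid with zero mean and a known density $p$. The support $\mathcal V$ of $p$ lies in the ball of radius $\sigma$.

A *task* consists of the system (1), an initial state, an episode length $T$, a set $\mathcal S$ of allowed state-input trajectories, and a trajectory cost with values in $[0,1]$. An episode *fails* if its trajectory is not in $\mathcal S$.

A *policy* $\pi$ is any causal, possibly randomized, control law for one episode. Under the parameter $W$, it has expected cost $J(\pi,W)$ and failure probability $\rho(\pi,W)$. We call $(\pi,W)$ a *safe pair* if $\rho(\pi,W)=0$, and we set

$$
J^\star(W)=\inf\{J(\pi,W):\rho(\pi,W)=0\}.
$$

A *learner* chooses the policy $\pi_k$ of episode $k$ from the earlier episodes. Its regret is

$$
\mathrm{Reg}(K)=\sum_{k=1}^K\big(J(\pi_k,W)-J^\star(W)\big)_+ .
$$

The positive part ensures that the learner gains no credit from risky episodes that undercut $J^\star$.

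**Definition 1 (safe learning).** A learner is *$\delta$-safe* if, for every $W\in\mathcal W$, the probability that any episode fails is at most $\delta$. A task is *safely learnable* if for every $\delta>0$ some $\delta$-safe learner has $\mathbb E\,\mathrm{Reg}(K)=o(K)$ for every $W\in\mathcal W$.

This is the notion of safety across all episodes used in [1, §IV-D].

Let $\Sigma(\pi,W)=\mathbb E_{\pi,W}\sum_{t<T}\phi(t)\phi(t)^\top$. Let $\Phi(\pi,W)$ be the smallest closed set that almost surely contains all features of the episode. The range of $\Sigma$ is the span of $\Phi$.

**Definition 2 (baseline).** A *baseline* is a known policy $\pi^0$ with $\rho(\pi^0,W)=0$ for all $W\in\mathcal W$. It is *exciting* if there is $\mu>0$ such that $\Sigma(\pi^0,W)\succeq\mu TI$ for all $W\in\mathcal W$.

A robust MPC that is feasible for the whole prior set is a typical baseline.

### A. Thin and Thick Edges

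We measure the risk and the information carried by a shift $e\in\mathbb R^q$ by

$$
\omega(e)=\mathrm{Prob}\big(p(v+e)=0\big),\qquad h(e)^2=1-\int\sqrt{p(v)p(v+e)}\,dv .
$$

Thus $h$ is the Hellinger distance between $p$ and its shift. Let

$$
\Omega(s)=\sup\{\omega(e):h(e)^2\le s\}.
$$

Roughly, $\Omega(1/k)$ is the largest risk caused by a shift that $k$ samples cannot reliably detect.

**Definition 3 (edge).** The noise has a *thin edge* if

$$
\sum_{k=1}^\infty\Omega(1/k)<\infty, \tag{2}
$$

and a *thick edge* otherwise.

The *Fisher information* of the noise is $\mathcal I=4\int\|\nabla\sqrt p\|^2$ if $\sqrt p\in H^1(\mathbb R^q)$, and $\mathcal I=\infty$ otherwise.

## III. Background

### A. Standard Facts

Since $h(e)=\|\sqrt{p(\cdot+e)}-\sqrt p\|_2/\sqrt2$, the function $h$ is continuous, even and subadditive. We have $h(e)^2\le\mathcal I\|e\|^2/8$. Conversely, $h(e)=O(\|e\|)$ implies $\mathcal I<\infty$.

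If $h(e)<1$, the two supports overlap, so $\|e\|\le2\sigma$. The two means differ by $e$, and Cauchy–Schwarz gives

$$
\|e\|\le\int\|v\|\,|p(v-e)-p(v)|\,dv\le\sqrt2\,h(e)\,(3\sigma+\sigma)\le6\sigma h(e). \tag{3}
$$

We also use four published results.

- *Prékopa's theorem* [21]. Marginals of log-concave functions are log-concave.
- *Hardy's inequality* [22]. Let $D(v)$ be the distance from $v$ to the boundary of a convex body. If $f\in H^1(\mathbb R^q)$ vanishes outside the body, then $\int f^2/D^2\le4\int\|\nabla f\|^2$.
- *Ville's inequality* [23]. A nonnegative supermartingale that starts at 1 ever exceeds $1/\delta$ with probability at most $\delta$.
- *Lévy's Borel–Cantelli lemma* [23]. Almost surely, infinitely many events of an adapted sequence occur if and only if their conditional probabilities have infinite sum.

### B. Change of Model

The next lemma compares one controller under two parameters. We write $\mathrm{TV}$ for total variation distance and $\mathrm{tv}(e)=\mathrm{TV}(p(\cdot+e),p)$.

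**Lemma 1.** *Let $W,W'\in\mathbb R^{q\times d}$ and $e(t)=(W-W')\phi(t)$.*

*(a) If $(\pi,W')$ is a safe pair, then*
$$
\rho(\pi,W)\le\mathbb E_{\pi,W}\sum_{t<T}\omega(e(t))\,\mathbf 1\{\phi(t)\in\Phi(\pi,W')\}.
$$

*(b) The laws of an episode under $(\pi,W)$ and $(\pi,W')$ satisfy $\mathrm{TV}\le\mathbb E_{\pi,W}\sum_{t<T}\mathrm{tv}(e(t))$.*

*(c) If a learner has taken $N$ measurements and $h(e(t))\le h_0$ always holds, then the laws of its history under $W$ and $W'$ satisfy $\mathrm{TV}\le\sqrt{2N}\,h_0$.*

*Proof.* (a) Under $W$, the history up to and including $u(t)$ has density $\prod_{s<t}p(y(s)-W\phi(s))$ with respect to a measure that does not depend on $W$. Let $G_t$ be the event that $p(y(s)-W'\phi(s))>0$ for all $s<t$. On $G_t$, the law of this history under $W$ is absolutely continuous with respect to its law under $W'$.

Hence, almost surely under $W$, the event $G_t$ implies $\phi(t)\in\Phi(\pi,W')$, and $G_T$ implies that the episode does not fail. It follows that $\rho(\pi,W)\le\sum_t\mathrm{Prob}(G_t\setminus G_{t+1})$. Since $y(t)-W'\phi(t)=v(t)+e(t)$, the conditional probability of leaving $G_t$ at step $t$ is $\omega(e(t))$.

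(b) Consider the laws that use $W$ for the first $t$ steps and $W'$ afterwards. Those with indices $t$ and $t+1$ differ in one transition, so their distance is at most $\mathbb E_{\pi,W}\,\mathrm{tv}(e(t))$. Sum over $t$.

(c) Integrating out one measurement at a time shows that the Hellinger affinity of the two laws is at least $(1-h_0^2)^N\ge1-Nh_0^2$. The claim follows from $\mathrm{TV}^2\le2(1-\text{affinity})$. ∎

**Remark 1.** Our learners judge a pair only through $(W',J,\Sigma,\Phi)$, which lies in a separable metric space if $\Phi$ carries the Hausdorff metric. They impose open conditions and optimize continuous objectives up to a positive tolerance. They can therefore take the first acceptable pair from a fixed countable dense list, which makes every selection measurable.

## IV. The Exact Criterion

In this section, we restrict the shape of the noise.

**Assumption 3 (shape).** The density $p$ is even and log-concave.

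Then $\mathcal V$ is a convex body and $\omega(e)=\mathrm{Prob}(v+e\notin\mathcal V)$. By Prékopa's theorem, $1-\omega$ and $1-h^2$ are log-concave. Both are continuous and even. In particular, the sublevel sets of $\omega$ and $h$ are convex and symmetric.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) If the noise has a thin edge, every task with an exciting baseline is safely learnable.*

*(b) If the noise has a thick edge, then for every $R>0$ there is a task with an exciting baseline that is not safely learnable. It has linear $F$, one affine feature, convex constraints and a quadratic cost. In this task, any learner with $\mathbb E\,\mathrm{Reg}(K)=o(K)$ for all $W\in\mathcal W$ almost surely fails infinitely often, for almost every $W\in\mathcal W$.*

### A. Sufficiency

The series (2) leaves no room for a logarithmic loss in the estimation rate. We first construct an estimator that has none. Let $\bar h(\Delta)=\max_{\|\phi\|\le1}h(\Delta\phi)$, which is continuous, even and subadditive.

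**Lemma 2.** *Let Assumptions 1–3 hold. Suppose we observe $m$ iid pairs $(\phi_i,y_i)$ with $y_i=W\phi_i+v_i$, where $v_i$ is independent of $\phi_i$ and $\mathbb E\phi_i\phi_i^\top\succeq\mu I$. There are estimators $\widehat W_m$ and a random variable $Z\ge0$ with $\mathbb EZ^2<\infty$ that stochastically dominates $\sqrt m\,\bar h(\widehat W_m-W)$ for all $m$ and $W\in\mathcal W$. The law of $Z$ depends only on $p,d,\mu,R$.*

*Proof.* Constants $C$ depend only on $p,d,\mu,R$.

*The estimator.* The function $g=-\log(1-h^2)$ is convex and even, so $\{g\le1/m\}$ is the unit ball of a norm $\|\cdot\|_m$. By convexity,

$$
g(e)\le\|e\|_m/m\ \text{ if }\|e\|_m\le1,\qquad g(e)\ge\|e\|_m/m\ \text{ if }\|e\|_m\ge1. \tag{4}
$$

Let $N(\Delta)=\max_{\|\phi\|\le1}\|\Delta\phi\|_m$. Subadditivity of $h$ and $h^2\le g$ give $\sqrt m\,\bar h(\Delta)\le N(\Delta)+1$.

Scale Lebesgue measure so that $\{N\le1\}$ has volume one, and let $\Theta=\mathcal W\oplus\{N\le1\}$. Convexity gives $\{g\le1/m\}\supseteq\frac1m\{g\le1\}$, so $\Theta$ has volume at most $Cm^{qd}$. Draw $\widehat W_m$ from the density on $\Theta$ proportional to $W'\mapsto\prod_i\sqrt{p(y_i-W'\phi_i)}$. If this function has integral zero, set $\widehat W_m=0$.

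In terms of $\Delta=W'-W$, this density is proportional to

$$
L(\Delta)=\prod_{i=1}^m\sqrt{p(v_i-\Delta\phi_i)/p(v_i)},
$$

which satisfies $\mathbb EL^2\le1$ and $\mathbb EL=\big(\mathbb E\exp(-g(\Delta\phi))\big)^m$.

*Small errors.* If $N(\Delta)\le\epsilon\le1$, then (4) gives $\mathbb EL\ge1-\epsilon$, and so $\mathbb E(L-1)^2\le2\epsilon$. Apply Chebyshev's inequality to the average of $L$ over $\{N\le\epsilon\}$. With probability at least $1-8\epsilon$, we obtain $\int_{\Theta-W}L\ge\epsilon^{qd}/2$.

*Large errors.* Choose $\ell$ of unit dual norm with $\|\Delta^\top\ell\|=N(\Delta)$. The variable $|\ell^\top\Delta\phi|/N(\Delta)$ lies in $[0,1]$ and has second moment at least $\mu$. Hence $\|\Delta\phi\|_m\ge\mu N(\Delta)/2$ with probability at least $\mu/2$. If $N(\Delta)\ge2/\mu$, then (4) yields

$$
\mathbb EL(\Delta)\le\Big(1-\tfrac\mu2\big(1-\exp(-\tfrac{\mu N(\Delta)}{2m})\big)\Big)^m\le\exp\big(-c\min\{N(\Delta),m\}\big),
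$$

where $c=\mu^2/8$. For $2/\mu\le z\le m$, the expected integral of $L$ over $(\Theta-W)\cap\{N>z\}$ is therefore at most $C\exp(-cz/2)$.

Taking $\epsilon=z^{-4}$ gives

$$
\mathrm{Prob}\big(N(\widehat W_m-W)>z\big)\le8z^{-4}+Cz^{4qd}\exp(-cz/2)\le Cz^{-4}.
$$

Since $\bar h\le1$, we conclude that $\mathrm{Prob}(\sqrt m\,\bar h(\widehat W_m-W)>z+1)\le Cz^{-4}$ for all $z\ge2/\mu$ and all $m$. This tail has a finite second moment. ∎

*Proof of Theorem 1(a).* Since $\Omega$ is nondecreasing and at most one, grouping terms into blocks of length $\lceil z\rceil$ gives

$$
\sum_m\Omega(z/m)\le\lceil z\rceil\Big(1+\sum_k\Omega(1/k)\Big).
$$

By (2) and $\mathbb EZ^2<\infty$, we can choose integers $m_1<m_2<\cdots$ with

$$
jT\sum_{m\ge m_j}\mathbb E\,\Omega\big((Z+j)^2/m\big)\le2^{-j}\delta. \tag{5}
$$

The learner proceeds in rounds. Round $m$ begins with one baseline episode, from which it stores $(\phi(t),y(t))$ at one uniformly random time. The stored pairs satisfy the hypotheses of Lemma 2.

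If $m<m_1$, the round ends there. If $m_j\le m<m_{j+1}$, the learner considers the safe pairs $(\pi,W')$ with $\bar h(W'-\widehat W_m)<j/\sqrt m$. It picks one that minimizes $J(\pi,W')$ to within $1/j$ and runs $\pi$ for $j$ episodes. If there is no such pair, it runs the baseline instead.

The selected model satisfies $\bar h(W-W')\le\bar h(\widehat W_m-W)+j/\sqrt m$. By Lemmas 1(a) and 2, each of the $j$ episodes fails with probability at most $T\,\mathbb E\,\Omega((Z+j)^2/m)$. By (5), the learner is $\delta$-safe.

With probability at least $1-\mathrm{Prob}(Z\ge j)$, every safe pair with the true parameter is eligible. In that case, $J(\pi,W')\le J^\star(W)+1/j$ and $\bar h(W-W')\le2j/\sqrt m$. By Lemma 1(c), the expected regret of each of the $j$ episodes is at most

$$
\mathrm{Prob}(Z\ge j)+1/j+2j\sqrt{2T/m}.
$$

Enlarging $m_j$ preserves (5), so we may assume $m_j\ge j^4$. The last bound then tends to zero. The fraction of episodes that open a round also tends to zero, so $\mathbb E\,\mathrm{Reg}(K)=o(K)$. ∎

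### B. Necessity

*Proof of Theorem 1(b).* Take $d=1$, $W=w\in\mathbb R^q$, $T=2$, $x(0)=0$, and

$$
x_1(t+1)=u_1(t)+w\,(1-x_2(t))+v(t),\qquad x_2(t+1)=u_2(t),
$$

with $\|u_1\|\le R$ and $u_2\in[0,1]$. The constraint is $x_1(2)\in\mathcal V$, and the cost is $u_2(0)^2$.

The policy $u\equiv(0,1)$ is a baseline, and it is exciting because $\phi(0)=1$. The policy $u\equiv(-w,0)$ cancels the uncertainty and is safe, so $J^\star=0$.

Fix a learner with sublinear expected regret, and draw $w$ uniformly from $\mathcal W$. In episode $k$, let $a_k=1-x_2(1)$. The cost is at least $1/4$ when $a_k<1/2$, so dominated convergence gives

$$
\sum_{k\le K}\mathrm{Prob}(a_k<1/2)=o(K). \tag{6}
$$

If $a_k\ge1/2$, set $\hat w_k=-u_1(1)/a_k$. The conditional probability of failure, given $w$ and the history, is then $\omega(a_k(w-\hat w_k))$. Otherwise, set $\hat w_k=0$. Note that $\hat w_k$ depends on fewer than $2k$ measurements.

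Fix an integer $M\ge2$ and let $c_k=\Omega(M^{-4}/k)$. This sequence is nonincreasing, and its sum diverges because the edge is thick. By compactness, there is $e_k$ with $h(e_k)^2\le M^{-4}/k$ and $\omega(e_k)=c_k$. By (3), $e_k\to0$.

The set $\mathcal L_k=\{\omega<c_k\}$ is convex and symmetric, contains the origin, and does not contain $e_k$. The sets $w+4je_k+2\mathcal L_k$, $0\le j<M$, are therefore disjoint. Since $h(4ja e_k)\le4j\,h(e_k)$ for $a\in[0,1]$, Lemma 1(c) shows that the laws of $\hat w_k$ under $w$ and $w+4je_k$ are within $8/M$ in total variation. With $f_k(w)=\mathrm{Prob}_w(\hat w_k\in w+2\mathcal L_k)$, it follows that

$$
\frac1M\sum_{j=0}^{M-1}f_k(w+4je_k)\le\frac1M+\frac8M .
$$

Average over $w$. The uniform law on $\mathcal W$ and its shift by $4je_k$ merge in total variation, so

$$
\limsup_{k\to\infty}\mathrm{Prob}(\hat w_k-w\in2\mathcal L_k)\le9/M. \tag{7}
$$

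Let $B_k$ be the event that $a_k<1/2$ or $\hat w_k-w\in2\mathcal L_k$. Outside $B_k$ we have $a_k(w-\hat w_k)\notin\mathcal L_k$, so the conditional probability of failure is at least $c_k$. By Lévy's lemma, finitely many failures almost surely implies $\sum_kc_k(1-\mathbf 1_{B_k})<\infty$. In that case, the $c_k$-weighted average of $\mathbf 1_{B_k}$ tends to one. Fatou's lemma gives

$$
\mathrm{Prob}(\text{finitely many failures})\le\liminf_{K\to\infty}\frac{\sum_{k\le K}c_k\,\mathrm{Prob}(B_k)}{\sum_{k\le K}c_k}\le\frac9M .
$$

The last step uses (7), and (6) after summation by parts. Let $M\to\infty$. ∎

### C. Fisher Information

We now express (2) in familiar terms. Let $D(v)$ be the distance from $v$ to the boundary of $\mathcal V$.

**Theorem 2.** *Let Assumptions 2 and 3 hold.*

*(a) If $\mathcal I<\infty$, the noise has a thin edge.*

*(b) Suppose that $D(v)\|\nabla\log p(v)\|$ is essentially bounded on the interior of $\mathcal V$. Then the noise has a thin edge if and only if $\mathcal I<\infty$.*

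*Proof.* (a) Hardy's inequality with $f=\sqrt p$ gives $\mathbb ED^{-2}\le\mathcal I$. For $k\ge2$, (3) gives $\Omega(1/k)\le\mathrm{Prob}(D\le6\sigma/\sqrt k)$. These probabilities sum to at most $36\sigma^2\,\mathbb ED^{-2}$.

(b) Let $\psi(z)=\mathbb E\min\{1,z^2/D^2\}$. We first show that

$$
h(e)^2\le C\psi(\|e\|). \tag{8}
$$

At points $v\in\mathcal V$ with $D(v)\ge2\|e\|$, the gradient bound gives $(\sqrt{p(v+e)}-\sqrt{p(v)})^2\le Cp(v)\|e\|^2/D(v)^2$. At all other points, we bound the square by $p(v)+p(v+e)$. They contribute at most $2\,\mathrm{Prob}(D\le3\|e\|)\le18\psi(\|e\|)$. This proves (8).

Suppose that $\mathcal I=\infty$. Then $\mathbb ED^{-2}=\infty$, since otherwise (8) would give $h(e)=O(\|e\|)$.

If $D(v)<z$, convexity implies that one of the $2q$ coordinate shifts of length $\sqrt q\,z$ moves $v$ out of $\mathcal V$. One of these shifts therefore has $\omega\ge\mathrm{Prob}(D<z)/(2q)$. By (8), each has $h^2\le Cq\,\psi(z)$. Since $\psi$ is continuous and nondecreasing, for all large $k$,

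$$
\Omega(1/k)\ge\frac1{2q}\,\mathrm{Prob}\big(Cq\,\psi(D)<1/k\big).
$$

It remains to show that $1/\psi(D)$ is not integrable. Let $I_\epsilon=\mathbb E\max\{D,\epsilon\}^{-2}$, which tends to infinity as $\epsilon\to0$. For every $z$, we have $\psi(z)\le\max\{z,\epsilon\}^2I_\epsilon$. Hence, for every $z_0>0$,

$$
\mathbb E\,\frac{\mathbf 1\{D\le z_0\}}{\psi(D)}\ge\lim_{\epsilon\to0}\frac{I_\epsilon-z_0^{-2}}{I_\epsilon}=1 .
$$

If $1/\psi(D)$ were integrable, the left side would tend to zero with $z_0$. ∎

**Remark 2.** The gradient bound holds for uniform laws, Gaussians conditioned on a symmetric convex body, sums of scalar uniform variables, and the densities

$$
p_\alpha(v)\propto(1-v^2)^{\alpha-1},\qquad |v|\le1,\quad\alpha\ge1 .
$$

The first two have thick edges. A sum of uniform variables has a thin edge exactly when it has at least three terms, and $p_\alpha$ has one exactly when $\alpha>2$.

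## V. Adaptation Laws & Learning Without Excitation

We now drop Assumption 3 and the exciting baseline. The parameter then need not be identifiable, so we control only the errors along the realized trajectory.

### A. Leverage-Weighted Least Squares

The usual confidence radius for least squares grows with time [1, Thm. 4]. We prevent this growth by giving less weight to samples whose outcome is already well predicted. Fix $\delta\in(0,1)$ and set

$$
a(s)=(1-\log s)^{-2},\qquad\bar d=6d+2\log(1/\delta),\qquad\lambda=T+\sigma^2\bar d/R^2,
$$

with $a(0)=0$. Index all samples consecutively by $i$. A sample from episode $k$ has *leverage* $s_i=\phi_i^\top P_k\phi_i\in[0,1]$, where

$$
P_k^{-1}=I+\frac1\lambda\sum_ia(s_i)\phi_i\phi_i^\top,\qquad\widehat W_k=\frac1\lambda\Big(\sum_ia(s_i)y_i\phi_i^\top\Big)P_k, \tag{9}
$$

and the sums run over the episodes before $k$. The confidence set is

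$$
\mathcal C_k=\big\{W':\operatorname{tr}\big((W'-\widehat W_k)P_k^{-1}(W'-\widehat W_k)^\top\big)<2R^2\big\}.
$$

Its radius is fixed and $P_k$ is nonincreasing, so the error sets $\mathcal C_k-\widehat W_k$ are nested.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let the features be chosen in any causal way. Then*

$$
\sum_{i=1}^\infty a(s_i)^2s_i\le6\lambda d \tag{10}
$$

*on every trajectory. With probability at least $1-\delta$, we have $W\in\mathcal C_k$ for all $k$.*

*Proof.* Let $\Psi(s)=(1-\log s)^{-1}$ and $b(s)=s^2\Psi'(s)=s\,a(s)$. On $[0,1]$, the function $b$ is increasing and convex, with $b(0)=0$ and $b(s/2)\ge b(s)/6$.

Fix an episode $k$. Let $U=P_{k+1}^{-1}-P_k^{-1}$ and $P(\tau)=(P_k^{-1}+\tau U)^{-1}$ for $\tau\in[0,1]$. Since $\operatorname{tr}(P_kU)\le T/\lambda\le1$, we have $P(\tau)\succeq P_k/2$. Jensen's inequality and $\|\phi_i\|\le1$ give

$$
\phi_i^\top b(P(\tau))\phi_i\ge b\big(\phi_i^\top P(\tau)\phi_i\big)\ge b(s_i)/6 .
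$$

Summing over the samples of episode $k$,

$$
-\frac{d}{d\tau}\operatorname{tr}\Psi(P(\tau))=\frac1\lambda\sum_ia(s_i)\,\phi_i^\top b(P(\tau))\phi_i\ge\frac1{6\lambda}\sum_ia(s_i)^2s_i .
$$

Integrate over $\tau$ and sum over $k$. Since $\Psi\ge0$ and $\operatorname{tr}\Psi(I)=d$, this proves (10).

For the second claim, add the samples to (9) one at a time. Write $\Lambda=\lambda P^{-1}$, $\widetilde W=\widehat W-W$, and $Q=\operatorname{tr}(\widetilde W\Lambda\widetilde W^\top)$. Sample $i$ adds $a_i\phi_i\phi_i^\top$ to $\Lambda$ and $a_iv_i\phi_i^\top$ to $\widetilde W\Lambda$, where $a_i=a(s_i)$.

Just before this update, let $e_i=\widetilde W\phi_i$ and $r_i=\phi_i^\top\Lambda^{-1}\phi_i\le s_i/\lambda$. By the Sherman–Morrison formula, $Q$ changes by

$$
\frac{a_i}{1+a_ir_i}\big(2e_i^\top v_i-\|e_i\|^2\big)+\frac{a_i^2r_i\|v_i\|^2}{1+a_ir_i}.
$$

By (10), the second terms sum to at most $6d\sigma^2$. Let $S$ be the running sum of the first terms. Their coefficients are predictable and lie in $[0,1]$, so Hoeffding's lemma makes $\exp(S/(2\sigma^2))$ a supermartingale. By Ville's inequality, with probability at least $1-\delta$, at all times

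$$
Q\le\lambda R^2+6d\sigma^2+2\sigma^2\log(1/\delta)<2\lambda R^2. \qquad∎
$$

**Remark 3.** The row-wise sets $\{\tilde w:\tilde w^\top P_k^{-1}\tilde w\le2R^2\}$ satisfy the nestedness requirement of [1, Assumption 3]. No excitation is needed, and no update has to be withheld.

### B. Optimistic Control

We use a quantitative version of the thin edge.

**Assumption 4 (polynomial edge).** There are $\kappa>0$ and $\alpha>2$ such that $\mathrm{tv}(e)\le\kappa\|e\|$ and $\omega(e)\le(\kappa\|e\|)^\alpha$ for all $e$.

The first inequality says that $p$ has bounded variation. The assumption holds for $p_\alpha$ with $\alpha>2$ and for products of such densities.

Algorithm 1 plans for one model and does not tighten any constraint. An optional threshold $\theta$ limits how far a plan may go beyond the data.

> **Algorithm 1: Optimistic control with threshold $\theta\in(0,\infty]$**
>
> For $k=1,2,\dots$
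> 1. The *candidates* are the safe pairs $(\pi,W')$ with $W'\in\mathcal C_k$ and $\max_{\phi\in\Phi(\pi,W')}\phi^\top P_k\phi<\theta$. If a baseline is known, every $(\pi^0,W')$ with $W'\in\mathcal C_k$ is also a candidate.
> 2. If $k$ is a perfect square, choose a candidate $(\pi_k,W_k)$ that maximizes $\operatorname{tr}(P_k\Sigma(\pi,W'))$ to within $1/k$. Otherwise, choose one that minimizes $J(\pi,W')$ to within $1/k$. If there is no candidate, use any fixed policy.
> 3. Run $\pi_k$ and update (9).

For finite $\theta$, the benchmark consists of the policies that can be approached gradually.

**Definition 4 (linked policies).** A policy $\pi$ is *$\theta$-linked* if there are policies $\pi^0,\pi^1,\dots,\pi^L=\pi$, starting at the baseline and all safe for $W$, such that every point of $\Phi(\pi^{l+1},W)$ is at distance less than $\sqrt\theta$ from the span of $\Phi(\pi^l,W)$.

If the baseline is exciting, every safe policy is $\theta$-linked for every $\theta$. So is the endpoint of any path of safe policies that starts at the baseline and along which $\Phi$ varies continuously. No margin is required along the path.

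To state the guarantee, let

$$
\begin{aligned}
\chi(\theta)&=\sup_{0<s\le\min\{\theta,1\}}s^{\alpha/2-1}(1-\log s)^4,\\
\nu(\theta)&=6\lambda d\,(3\kappa R)^\alpha\chi(\theta),\\
\mathcal R(K)&=3\sqrt K+8\kappa R\sqrt{\lambda\bar d\,TK}\,(1+\log TK)^2 .
\end{aligned}
$$

Since $\alpha>2$, the quantity $\nu(\theta)$ is finite and tends to zero with $\theta$.

**Theorem 4.** *Let Assumptions 1, 2 and 4 hold. Suppose either that a baseline is known, or that $\theta=\infty$ and some policy is safe for $W$. Then Algorithm 1 has the following properties.*

*(a) The probability that any episode fails is at most $\delta+\nu(\theta)$. With probability at least $1-\delta$, only finitely many episodes fail.*

*(b) If $\theta=\infty$, then with probability at least $1-2\delta$, $\mathrm{Reg}(K)\le\mathcal R(K)$ for all $K$.*

*(c) If a baseline is known, then with probability at least $1-2\delta$, each $\theta$-linked policy $\pi$ has a finite random $k_0$ such that, for all $K$,*
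$$
\sum_{k\le K}\big(J(\pi_k,W)-J(\pi,W)\big)_+\le k_0+\mathcal R(K).
$$

*Proof.* Let $\mathcal E$ be the event that $W\in\mathcal C_k$ for all $k$. Let $\mathbb E_k$ denote expectation given everything up to the choice of $\pi_k$. Sums over $t$ refer to episode $k$. If $W\in\mathcal C_k$, a candidate exists, and every feature of leverage $s$ satisfies

$$
\|(W-W_k)\phi\|\le2\sqrt2R\sqrt s\le3R\sqrt s. \tag{11}
$$

(a) The baseline never fails. For any other candidate, Lemma 1(a) and (11) show that on $\{W\in\mathcal C_k\}$,

$$
\rho(\pi_k,W)\le\mathbb E_k\sum_t(3\kappa R)^\alpha s_t^{\alpha/2}\,\mathbf 1\{s_t<\theta\}\le(3\kappa R)^\alpha\chi(\theta)\,\mathbb E_k\sum_ta(s_t)^2s_t .
$$

By (10), $\mathbb E[\mathbf 1_{\mathcal E}\cdot\text{number of failures}]\le\nu(\theta)$. Theorem 3 gives $\mathrm{Prob}(\mathcal E)\ge1-\delta$, and both claims follow.

(b) Let $X_k=\sum_ta(s_t)^2s_t\in[0,T]$. Since $\exp(-x)\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_k(\mathbb E_kX_k/2-X_k)/T\big)$ is a supermartingale. By Ville's inequality and (10), with probability at least $1-\delta$,

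$$
\sum_{k=1}^\infty\mathbb E_kX_k\le12\lambda d+2T\log(1/\delta)\le2\lambda\bar d. \tag{12}
$$

For the rest of the proof, we work on the event where both $\mathcal E$ and (12) hold.

Let $\xi_k=\mathbb E_k\sum_t\sqrt{s_t}$. For every $N\ge1$ and $s\in[0,1]$,

$$
\sqrt s\le N^{-1/2}+(1+\log N)^2a(s)\sqrt s. \tag{13}
$$

Taking $N=TK$ and applying Cauchy–Schwarz with (12) gives

$$
\sum_{k\le K}\xi_k\le\sqrt{TK}+(1+\log TK)^2\sqrt{2\lambda\bar d\,TK}. \tag{14}
$$

By Lemma 1(b) and (11), the laws of episode $k$ under $W$ and $W_k$ are within $3\kappa R\,\xi_k$ in total variation. If $k$ is not a square and $(\pi,W)$ is a candidate, then

$$
J(\pi_k,W)\le J(\pi_k,W_k)+3\kappa R\,\xi_k\le J(\pi,W)+1/k+3\kappa R\,\xi_k. \tag{15}
$$

For $\theta=\infty$, every safe pair $(\pi,W)$ is a candidate. The squares contribute at most $\sqrt K$ to the regret, and the tolerances at most $2\sqrt K$. Summing (15) and using (14) proves (b).

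(c) By (12), $\mathbb E_kX_k\to0$. Applying (13) for each fixed $N$ then gives $\xi_k\to0$.

Suppose that $(\pi^l,W)$ is a candidate for all large $k$, as it is for $l=0$. The sum $\sum_ts_t$ lies in $[0,T]$. For large squares $k$, the selection rule and the total variation bound give

$$
\operatorname{tr}\big(P_k\Sigma(\pi^l,W)\big)\le\frac1k+\mathbb E_{\pi_k,W_k}\sum_ts_t\le\frac1k+(1+3\kappa RT)\,\xi_k .
$$

The left side is nonincreasing in $k$, so it tends to zero. Hence the quadratic form of $P_k$ tends to zero uniformly on the unit ball of the span of $\Phi(\pi^l,W)$.

Since $P_k\preceq I$ and $\Phi(\pi^{l+1},W)$ is compact, Definition 4 implies that $(\pi^{l+1},W)$ is a candidate for all large $k$. By induction, $(\pi,W)$ is a candidate after some episode $k_0$. Sum (15) from there. ∎

Without a baseline, the risk bound is $\delta+O(d\bar dR^{\alpha-2}+dTR^\alpha)$, with a constant that depends only on the noise. With a baseline, choosing $\theta$ so that $\nu(\theta)\le\delta$ makes Algorithm 1 $2\delta$-safe for any $R$.

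### C. A Matching Lower Bound

The ratio of risk to information also limits every learner in tasks that are strictly feasible.

**Theorem 5.** *Let $q=1$, and let Assumptions 2 and 3 hold with $\mathcal V=[-1,1]$. For all $d\ge1$ and $R\in(0,1]$, there are a task with $T=1$ and $2^d$ parameters in $\mathcal W$, each of which admits a policy that satisfies the constraint with margin $R/2$. For every learner, one of these parameters makes the probability of some failure at least*

$$
\frac1{20}\min\Big\{1,\ \frac{\omega(R/4)}{128\,h(2R/d)^2}\Big\}.
$$

*Proof.* Take $x(1)=w^\top u+v$ with $|u_i|\le1/\sqrt d$, and impose $x(1)\ge R/2-1$. Draw $w$ uniformly from $\{\pm R/\sqrt d\}^d$. The input $u=w/R$ has margin $R/2$.

Flipping one coordinate of $w$ shifts each measurement by at most $2R/d$. Let $K_0=1/(128\,h(2R/d)^2)$, and consider an episode $k\le K_0+1$. By Lemma 1(c), a flip changes the law of its input $u$ by at most $1/8$ in total variation. Thus $\mathbb E\,w_iu_i\le R/(8d)$ for each $i$, and $\mathbb E\,w^\top u\le R/8$.

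Markov's inequality for $w^\top u+R\ge0$ gives $\mathrm{Prob}(w^\top u<R/4)\ge1/10$. On this event, the conditional probability of failure is at least $\omega(R/4)$.

Let $\eta$ be the probability of some failure. The first failure occurs in episode $k$ with probability at least $\omega(R/4)(1/10-\eta)$. There are at least $K_0$ such episodes. Hence either $\eta\ge1/20$ or $\eta\ge K_0\,\omega(R/4)/20$. ∎

For $p_\alpha$ with $\alpha>2$, the bound has order at least $\min\{1,d^2R^{\alpha-2}\}$. This matches $\nu(\infty)$ for fixed $\delta$. For uniform noise, $\omega=h^2$ and the bound is $\min\{1,d/1024\}/20$ for every $R\le1$. Thus no positive prior radius is small enough to make the risk vanish.

## VI. Examples

### A. Cancellation MPC Without an Error Tube

Consider the controller $u=u^\star-B^\dagger\hat f$ of [1] on a single infinite trajectory. Its tube is built from the disturbance set

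$$
(I-BB^\dagger)\widehat{\mathcal F}(t)\oplus BB^\dagger\mathcal D(t)\oplus\mathcal V .
$$

Here $\widehat{\mathcal F}(t)$ contains all current and future estimates $\hat f$ of the nonlinearity $f$, and $\mathcal D(t)$ bounds the estimation error.

**Corollary 1.** *Let Assumptions 1, 2 and 4 hold. Run this controller with the estimator (9), updated at every step ($T=1$). Delete $BB^\dagger\mathcal D(t)$ from the disturbance set, including in the construction of the terminal set, and keep the input tightening. If the resulting MPC problem is feasible at $t=0$, then with probability at least $1-\delta-\nu(\infty)$ it stays feasible and all constraints hold for all time.*

*Proof.* The closed-loop disturbance is $(v+f-\hat f)+(I-BB^\dagger)\hat f$. While the confidence sets contain $W$, the first term leaves $\mathcal V$ with conditional probability at most $(3\kappa R)^\alpha s_t^{\alpha/2}$. By (10), these probabilities sum to at most $\nu(\infty)$.

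With the stated probability, the disturbance therefore always lies in the reduced set, and $\hat f\in\widehat{\mathcal F}(t)$. Both sets are nonincreasing in $t$. These are the only properties of the estimator used in the recursive feasibility proof of [1, Thm. 2]. ∎

### B. The Cost of Robustness to a Confidence Set

The usual reduction is costly even in a strictly feasible convex task. Let $x(1)=u+w+v$ with $|w|\le1$, $|u|\le2$, and noise $p_\alpha$, $\alpha>2$. Impose $x(1)\le1$ and take the cost $(2-u)/4$. The optimal safe input is $u=-w$.

Suppose that, for every $w$ and with probability at least $3/4$, a learner uses only policies that are safe for $w$. This holds for any controller that is robust to a confidence sequence of level $3/4$. Let $\epsilon=1/(2\sqrt{K\mathcal I})$. By Lemma 1(c), the histories of $K$ episodes under $w=0$ and $w=\epsilon$ are within $1/4$ in total variation. Under $w=0$, all $K$ policies then satisfy $u\le-\epsilon$ with probability at least $1/2$. The expected regret is at least $K\epsilon/8$, which is of order $\sqrt K$.

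Now fix $\gamma\in(1/\alpha,1/2)$. Apply $u=-1$ for $m$ episodes. Afterwards, apply $u=k^{-\gamma}-\bar y_k$, clipped to $[-2,2]$, where $\bar y_k$ is the mean of the earlier measurements. Episode $k$ fails with probability $O(k^{-\gamma\alpha})$, so this learner is $\delta$-safe for large $m$. After episode $m$, it incurs regret only when $\bar y_k-w>k^{-\gamma}$, and these events have summable probabilities by Hoeffding's inequality. Its expected regret is therefore bounded. The gain comes from spending part of $\delta$ on the noise, which Definition 1 permits.

## VII. Discussion and Conclusions

For bounded, symmetric, log-concave noise, the series (2) decides whether every task with an exciting baseline can be learned up to its exact safe optimum. Under the gradient bound of Theorem 2, the dividing line is finite Fisher information. Under a polynomial edge, optimistic planning has a risk bound that does not grow with the number of episodes, even without excitation. Robust designs describe the noise only by its support, but noise laws with the same support can lie on opposite sides of the criterion.

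Several questions remain. Our regret bounds assume resets and a known noise law, and the optimistic planning problem is generally intractable. The learner of Theorem 1(a) has no explicit regret rate. Without excitation, we do not know whether (2) alone suffices in place of Assumption 4. Corollary 1 gives a tractable controller without resets, but it carries no regret bound and is informative only for a small prior radius.
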